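\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\Flt}{Flt}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\IP}{IP}

\title{Logarithmic flatness and rounding bounds\\ for linear integer optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an integral $m\times n$ matrix of rank $n$ whose largest absolute
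$n\times n$ minor is $\Delta$. We prove an approximate Hoffman--Kruskal theorem.
There are at most $\log_2\Delta$ integral linear forms such that every point at
which they are integral is a convex combination of integer points that differ
from it by $O(\log\Delta)$ in each row of $A$. Neither bound involves $m$ or $n$.
There are two main consequences.
\begin{itemize}
\item Flatness: a centrally symmetric lattice-free polytope $\{x:Ax\le b\}$ has
lattice width $O(\log\Delta)$, which is optimal up to a factor $\log\log\Delta$.
The same bound holds for every lattice-free polyhedron once its constraints are
tightened by $O(\log\Delta)$.
\item Optimization: given a feasible integer program with finite optimum, one can
find an integer point that is at least as good as the optimum and violates each
constraint by $O(\log\Delta)$, in time polynomial in $\Delta$ and the input size.
\end{itemize}
For integral $b$ we also bound the lattice width of lattice-free polyhedra by
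$O((m-n)^2\log^2\Delta)$. For simplices this is an exponential improvement on
the known bound in terms of minors. No polylogarithmic bound holds for all
polyhedra: we construct lattice-free pyramids of lattice width
$\Omega(\sqrt{\Delta})$.
\end{abstract}

\section{Introduction.}

Throughout, $A$ is an integral $m\times n$ matrix of rank $n$ without zero rows,
and
\[
\Delta:=\max\{|\det B|: B\text{ is an $n\times n$ submatrix of }A\},
\qquad \ell:=\lfloor\log_2\Delta\rfloor .
\]
For $b\in\R^m$ and $c\in\R^n$ we write
\begin{align*}
\cP(A,b)&:=\{x\in\R^n:Ax\le b\},\\
\LP(A,b,c)&:=\max\{c^\top x:x\in\cP(A,b)\},\\
\IP(A,b,c)&:=\max\{c^\top x:x\in\cP(A,b)\cap\Z^n\}.
\end{align*}
We start from two classical results. The first is the theorem of Hoffman and
Kruskal, which we state as a rounding theorem.

\begin{theorem}[\cite{HK}]\label{thm:HK}
If $\Delta=1$, then every $x\in\R^n$ is a convex combination of points
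$z\in\Z^n$ with $\|A(x-z)\|_\infty<1$.
\end{theorem}

The second concerns the \emph{lattice width} of a non-empty convex set
$\cK\subseteq\R^j$,
\[
w(\cK):=\inf_{\alpha\in\Z^j\setminus\{0\}}w^\alpha(\cK),
\qquad\text{where}\quad
w^\alpha(\cK):=\sup_{x,y\in\cK}\alpha^\top(x-y).
\]
We call $\cK$ \emph{lattice-free} if $\cK\cap\Z^j=\emptyset$.

\begin{theorem}[\cite{Khi}]\label{thm:Khi}
The supremum $\Flt(j)$ of the lattice widths of lattice-free convex bodies in
$\R^j$ is finite.
\end{theorem}

Reis and Rothvoss \cite{RR} proved $\Flt(j)=O(j\log^3(2j))$, and a recent
preprint of Wang and Xue \cite[Theorem 1.1]{WX} gives $\Flt(j)\le2j$. Set
$\varphi(0):=0$ and
\[
\varphi(k):=k\cdot\max_{1\le j\le k}\frac{\Flt(j)}{j},
\qquad\qquad \rho:=1+13\,\varphi(\ell).
\]
Our theorems are stated in terms of $\varphi$ and do not depend on either
estimate. When we translate them into $O$-notation we use $\varphi(k)\le2k$, so
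that $\rho\le1+26\log_2\Delta$. With \cite{RR} alone one has
$\rho=O(\log\Delta\,(\log\log\Delta)^3)$.

Several authors have tried to replace the dimension in Theorem~\ref{thm:Khi} by
the minors of $A$. Let $b$ be integral and $\cP(A,b)$ lattice-free. For
simplices, Gribanov and Veselov \cite{GV} gave a bound linear in the smallest
absolute $n\times n$ minor $\delta$. Henk, Kuhlmann, and Weismantel \cite{HKW}
improved it to $w<\lfloor\delta/2\rfloor$ and obtained the bound $\Delta-2$ for
certain pyramids. Celaya, Kuhlmann, Paat, and Weismantel \cite{CKPW} showed that
a full-dimensional $\cP(A,b)$ has width less than $\frac{4n+2}{9}\Delta-1$ in
the direction of some row. Extending \cite{NSZ}, they proved the bound
$\Delta-2$ when all $n\times n$ minors lie in a set $\{0,\pm k,\pm2k\}$. Both
\cite{HKW} and \cite{CKPW} ask for bounds on the lattice width in terms of
$\Delta$ alone.

All of these bounds are at least linear in the minors. For the width in the
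direction of a row this cannot be avoided, as the interval
$1\le\Delta x\le\Delta-1$ shows. For the lattice width, our first result gives
an exponentially smaller bound that is also free of the dimension.

\begin{theorem}\label{thm:flat}
Let $b\in\R^m$ and let $\cP=\cP(A,b)$ be non-empty and lattice-free.
\begin{enumerate}
\item The polyhedron $\cP(A,b-\rho\one)$ is empty or has lattice width at most
$\varphi(\ell)$.
\item If $p-\cP\subseteq s(\cP-p)$ for some $p\in\cP$ and $s\ge1$, then
$w(\cP)\le(s+1)\rho+\varphi(\ell)$. In particular, if $\cP$ is centrally
symmetric, then
\[
w(\cP)\le2+27\,\varphi(\ell)=O(\log\Delta).
\]
\end{enumerate}
\end{theorem}

There are symmetric examples of width $\Omega(\log\Delta/\log\log\Delta)$; see
Remark~\ref{rem:cross}.

The dimension also governs two other basic results: Lenstra's algorithm
\cite{Len}, and the proximity theorem of Cook, Gerards, Schrijver, and Tardos
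\cite{CGST}, whose proof gives $\|A(x^*-z^*)\|_\infty\le n\Delta$ for an optimal
LP solution $x^*$ and a suitable optimal integer solution $z^*$. See
\cite{CKPW,AAJO,KX} for later proximity bounds. When the dimension is not fixed,
we know of a polynomial algorithm for all matrices with a given $\Delta$ only for
$\Delta\le2$ \cite{AWZ}. If each constraint may be violated by $\rho$, then $n$
can be replaced by $\log_2\Delta$ in both results.

\begin{theorem}\label{thm:opt}
Let $b\in\Q^m$ and $c\in\Q^n$, let $L$ be the encoding length of $(A,b,c)$, and
suppose that $\LP(A,b,c)$ has an optimal solution $x^*$. Consider the conditions
\begin{equation}\label{eq:good}
z\in\Z^n,\qquad Az\le b+\rho\one,\qquad
c^\top z\ge c^\top z'\ \text{ for all }z'\in\cP(A,b)\cap\Z^n .
\end{equation}
\begin{enumerate}
\item There is a deterministic algorithm that finds a point satisfying
\eqref{eq:good} or correctly reports that $\IP(A,b,c)$ is infeasible. It solves
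at most $\ell+1$ mixed-integer linear programs of size $L^{O(1)}$, each with at
most $\ell$ integer variables, and otherwise takes time $\Delta\cdot L^{O(1)}$.
\item If $\IP(A,b,c)$ is feasible, then some $z$ satisfies \eqref{eq:good} and
$\|A(x^*-z)\|_\infty\le\ell\Delta+\rho$.
\end{enumerate}
\end{theorem}

With Kannan's algorithm \cite{Kan} for the mixed-integer programs, the total time
is $\Delta^{O(\log\log\Delta)}L^{O(1)}$. With the singly exponential algorithm in
the recent preprint of Luo \cite[Theorem 1.1]{Luo}, it is $(\Delta L)^{O(1)}$.

Theorems~\ref{thm:flat} and \ref{thm:opt} both come from the following extension
of Theorem~\ref{thm:HK} to all integral matrices, which is our main result.

\begin{theorem}\label{thm:main}
There is a matrix $W\in\Z^{k\times n}$ with $0\le k\le\log_2\Delta$ and
$W\Z^n=\Z^k$ such that every $x\in\R^n$ with $Wx\in\Z^k$ satisfies
\[
x\in\conv\{z\in\Z^n:\ Wz=Wx,\ \|A(x-z)\|_\infty<\rho\}.
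\]
\end{theorem}

For $\Delta=1$ we have $k=0$ and $\rho=1$, and we recover Theorem~\ref{thm:HK}.
Replacing $x\in\Z^n$ by $Wx\in\Z^k$ is the idea behind the affine TU-dimension of
Bader et al.\ \cite{BHWZ} and the integrality number of Paat, Schl\"oter, and
Weismantel \cite{PSW}. Those reformulations are exact. The bounds on $k$ in
\cite{PSW} are of order at least $\sqrt\Delta$ and involve further parameters of
$A$. Rounding errors have also been compared with determinants in discrepancy
theory \cite{LSV,Mat}, where the upper bounds lose factors that grow with $m$
and $n$.

The proof of Theorem~\ref{thm:main} interleaves two known procedures. One is
iterated rounding, as in \cite{BF}: move until a row becomes integral, then keep
that row fixed. The other fixes the values of short dual lattice vectors and
continues in their kernel, as in \cite{Len,KL,RR}. Three observations make the
combination independent of the dimension. Any number of consecutive steps of the
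first kind changes each row by less than one. Every step of the second kind
halves the largest minor, so there are at most $\ell$ of them. Finally, if there
are no short dual vectors, then fixing one row cannot create a very short one.
Hence the steps of the second kind are cheap when they are taken as soon as
possible. The lemmas are in Section~\ref{sec:stable}, and
Theorems~\ref{thm:main}, \ref{thm:flat}, and \ref{thm:opt} are proved in
Sections~\ref{sec:main}--\ref{sec:opt}.

Theorem~\ref{thm:flat} says little about very asymmetric polyhedra, such as
simplices. When there are few constraints, a separate argument applies.

\begin{theorem}\label{thm:few}
Let $b\in\Z^m$ and $d:=m-n$, and let $\cP(A,b)$ be non-empty and lattice-free.
Then
\[
w(\cP(A,b))\le4d(\ell+1)\,\varphi\big((d+1)(\ell+1)\big)=O(d^2\log^2\Delta).
\]
If $d=1$ and $\cP(A,b)$ is a full-dimensional simplex, then $\Delta$ may be
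replaced by the smallest absolute $n\times n$ minor $\delta$ of $A$.
\end{theorem}

Thus the bound $\lfloor\delta/2\rfloor$ of \cite{HKW} improves to
$O(\log^2\delta)$. One might now expect a polylogarithmic bound for all
lattice-free polyhedra with integral right hand side. This is false.

\begin{theorem}\label{thm:lower}
For every integer $t\ge1$ there are integral $A$ and $b$ such that $\cP(A,b)$ is
a full-dimensional lattice-free pyramid with
\[
\Delta\le18t^2\qquad\text{and}\qquad w(\cP(A,b))\ge t/4 .
\]
\end{theorem}

We know of no earlier lower bound that grows faster than $\log\Delta$.
Theorem~\ref{thm:lower} shows that neither the tightening nor the symmetry
assumption can be dropped from Theorem~\ref{thm:flat}. The last two theorems are
proved in Sections~\ref{sec:few} and \ref{sec:lower}.

\begin{remark}
We do not prove a matching upper bound for Theorem~\ref{thm:lower}, and
Theorem~\ref{thm:opt} does not solve integer programs exactly. We also do not
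know whether $\rho$ can be replaced by an absolute constant if $k$ is allowed to
be polylogarithmic in $\Delta$.\hfill$\diamond$
\end{remark}

\section{Definitions and Notation.}\label{sec:def}

We denote the rows of $A$ by $a_1^\top,\dots,a_m^\top$ and the standard unit
vectors by $e_i$, and we write $[m]:=\{1,\dots,m\}$. Since $A$ has rank $n$, the
function $\|x\|_A:=\|Ax\|_\infty$ is a norm. The \emph{cell} of $x\in\R^n$ is
the polytope
\[
\cell(x):=\{y\in\R^n:\lfloor Ax\rfloor\le Ay\le\lceil Ax\rceil\}.
\]
Directly from the definition,
\begin{equation}\label{eq:cell}
y\in\cell(x)\quad\Longrightarrow\quad
\cell(y)\subseteq\cell(x)\ \text{ and }\ \|x-y\|_A<1 .
\end{equation}

Let $E\subseteq\R^n$ be a rational linear subspace. We set
$\Lambda_E:=E\cap\Z^n$ and $\cU_E:=\{x\in E:\|x\|_A\le1\}$. We write
$\Lambda_E^*$ for the lattice of linear forms on $E$ that are integral on
$\Lambda_E$. Such a form is \emph{primitive} if it maps $\Lambda_E$ onto $\Z$.
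If $E'\subseteq E$ is rational, then every basis of $\Lambda_{E'}$ extends to a
basis of $\Lambda_E$. Hence every form in $\Lambda_{E'}^*$ extends to a form in
$\Lambda_E^*$.

Each row of $A$ restricts to a form $a_i|_E\in\Lambda_E^*$. The dual norm of a
linear form $\beta$ on $E$ is, by LP duality,
\begin{equation}\label{eq:dual}
\|\beta\|_E^*:=\max_{x\in\cU_E}\beta(x)
=\min\Big\{\|\mu\|_1:\ \mu\in\R^m,\ \beta=\sum_{i}\mu_i\,a_i|_E\Big\}.
\end{equation}
In particular $\|a_i|_E\|^*_E\le1$. Let $r=\dim E$, and let the columns of
$T\in\Z^{n\times r}$ be a basis of $\Lambda_E$. We use the two parameters
\[
\Delta(E):=\max\{|\det M|:M\text{ is an $r\times r$ submatrix of }AT\},
\qquad
\lambda(E):=\min_{\beta\in\Lambda_E^*\setminus\{0\}}\|\beta\|^*_E ,
\]
with $\Delta(\{0\}):=1$ and $\lambda(\{0\}):=\infty$. The number $\Delta(E)$ is a
positive integer that does not depend on $T$, and $\Delta(\R^n)=\Delta$. For a
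primitive $\alpha\in\Z^n$, the number $\Delta(\ker\alpha^\top)$ is the parameter
$\Delta^\alpha(A)$ of \cite{CKPW}.

The function $\varphi$ is non-decreasing, and $\varphi(k)\ge k$ because
$\Flt(1)=1$. For positive integers $j_1,\dots,j_s$ we have
\begin{equation}\label{eq:super}
j_1+\dots+j_s\le k\quad\Longrightarrow\quad
\Flt(j_1)+\dots+\Flt(j_s)\le\varphi(k).
\end{equation}
The bound $w(\cK)\le\Flt(j)$ extends to every non-empty lattice-free polyhedron
$\cK\subseteq\R^j$ with a rational constraint matrix. If $\cK$ is not
full-dimensional, its width is zero. Otherwise, intersect $\cK$ with an increasing
sequence of large balls. Only finitely many integer directions have width at most
$\Flt(j)$ on the first intersection, so one of them works for all the
intersections.

\section{Short Forms and Stable Subspaces.}\label{sec:stable}

Passing to the kernel of a form of small norm decreases the largest minor.

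\begin{lemma}\label{lem:drop}
Let $\beta\in\Lambda_E^*\setminus\{0\}$ and $E'=\ker\beta$. Then
$\Delta(E')\le\|\beta\|_E^*\cdot\Delta(E)$.
\end{lemma}

\begin{proof}
Dividing $\beta$ by a positive integer does not increase its norm, so we may
assume that $\beta$ is primitive. Choose a basis $T=(T',t)$ of $\Lambda_E$ such
that $T'$ is a basis of $\Lambda_{E'}$ and $\beta(t)=1$. By \eqref{eq:dual} there
is $\mu$ with $\|\mu\|_1=\|\beta\|^*_E$ and
$\sum_i\mu_ia_i^\top T=(0,\dots,0,1)$. If $A_I$ consists of $\dim E-1$ rows of
$A$, then
\[
|\det(A_IT')|
=\left|\det\begin{pmatrix}A_IT'&A_It\\0&1\end{pmatrix}\right|
=\left|\sum_{i}\mu_i\det\begin{pmatrix}A_IT\\a_i^\top T\end{pmatrix}\right|
\le\|\mu\|_1\,\Delta(E).
\]
For $\dim E=1$ the left hand side is read as $1$.
\end{proof}

\begin{definition}
A non-zero form $\beta\in\Lambda_E^*$ is \emph{short} if $\|\beta\|_E^*<1/2$, or
if $2\beta=a_i|_E$ for some $i\in[m]$. The subspace $E$ is \emph{stable} if it
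has no short form.
\end{definition}

Every short form has norm at most $1/2$, and every stable subspace satisfies
$\lambda(E)\ge1/2$.

\begin{lemma}\label{lem:core}
Every rational subspace $E$ contains a stable subspace $F$ with
$\Delta(F)\le2^{-j}\Delta(E)$, where $j=\dim E-\dim F$.
\end{lemma}

\begin{proof}
As long as the current subspace has a short form, replace it by the kernel of
that form. Each step lowers the dimension by one and, by Lemma~\ref{lem:drop},
divides $\Delta(\cdot)$ by at least two. The process ends because $\{0\}$ is
stable.
\end{proof}

Fixing a row may destroy stability. The next lemma shows that it does so by at
most a constant factor.

\begin{lemma}\label{lem:row}
Let $E$ be stable, let $a=a_i|_E$ be non-zero, and let $E'=\ker a$. Then $a$ is
primitive, $\Delta(E')\le\Delta(E)$, and $\lambda(E')\ge1/12$.
\end{lemma}

\begin{proof}
If $a=g\beta$ with $\beta\in\Lambda_E^*$ and an integer $g\ge2$, then $\beta$ is
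short. So $a$ is primitive. The second claim follows from Lemma~\ref{lem:drop}
and $\|a\|_E^*\le1$.

For the third claim, let $\beta'\in\Lambda_{E'}^*\setminus\{0\}$ and
$\eta:=\|\beta'\|_{E'}^*$. We extend $\beta'$ to $E$ in two ways. Let
$\beta\in\Lambda_E^*$ be an integral extension. By \eqref{eq:dual}, there is also
a real extension $\gamma$ with $\|\gamma\|_E^*\le\eta$. The difference vanishes
on $E'$, so $\beta=\gamma+\tau a$ for some $\tau\in\R$. One of $\tau$ and $2\tau$
is within $1/3$ of an integer, say $|q\tau-p|\le1/3$ with $q\in\{1,2\}$ and
$p\in\Z$. The form $q\beta-pa$ belongs to $\Lambda_E^*$. It is non-zero because
it restricts to $q\beta'$ on $E'$. Stability now gives
\[
\tfrac12\le\|q\beta-pa\|_E^*=\|q\gamma+(q\tau-p)a\|_E^*\le2\eta+\tfrac13 ,
\]
and hence $\eta\ge1/12$.
\end{proof}

The last lemma bounds the cost of passing to a smaller subspace. Only the
codimension enters the bound.

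\begin{lemma}\label{lem:repair}
Let $F\subsetneq E$ be rational subspaces and $j=\dim E-\dim F$. For every
$y\in\Z^n+E$ and $c\in\R^n$ there is a point $y'\in(y+E)\cap(\Z^n+F)$ with
\[
c^\top y'\ge c^\top y\qquad\text{and}\qquad\|y'-y\|_A\le\Flt(j)/\lambda(E).
\]
\end{lemma}

\begin{proof}
Choose a linear map $V:E\to\R^j$ with kernel $F$ and $V\Lambda_E=\Z^j$. For
$\alpha\in\Z^j\setminus\{0\}$ the form $\alpha^\top V$ is a non-zero element of
$\Lambda_E^*$. Hence the symmetric convex body $V\cU_E$ has lattice width at least
$2\lambda(E)$. Put $r:=\Flt(j)/(2\lambda(E))$. For each $r'>r$, every translate of
$r'V\cU_E$ contains an integer point. By compactness the same holds for $r'=r$.

Write $y=z+f$ with $z\in\Z^n$ and $f\in E$, and let $u$ maximize $c^\top u$ over
$\cU_E$. By the above there is $v\in\cU_E$ with $V(f+ru+rv)\in\Z^j$, that is,
$f+r(u+v)\in\Lambda_E+F$. Then $y':=y+r(u+v)$ lies in $(y+E)\cap(\Z^n+F)$, and
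$\|y'-y\|_A\le2r$. Since $-v\in\cU_E$, we also have $c^\top(u+v)\ge0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}.}\label{sec:main}

Apply Lemma~\ref{lem:core} to $\R^n$. This gives a stable subspace $E_0$ whose
codimension $k$ satisfies $1\le\Delta(E_0)\le2^{-k}\Delta$, so $k\le\ell$. Choose
$W\in\Z^{k\times n}$ with $\ker W=E_0$ and $W\Z^n=\Z^k$. Then $Wx\in\Z^k$ if and
only if $x\in\Z^n+E_0$.

Fix such an $x$. The set of integer points in the theorem is finite. By the
separation theorem, it suffices to find for each $c\in\R^n$ a point
\begin{equation}\label{eq:goal}
z\in\Z^n\cap(x+E_0)\qquad\text{with}\qquad c^\top z\ge c^\top x
\quad\text{and}\quad\|x-z\|_A<\rho .
\end{equation}
We maintain a pair $(y,E)$ such that
\begin{equation}\label{eq:inv}
E\subseteq E_0\text{ is stable},\qquad y\in(x+E_0)\cap(\Z^n+E),\qquad
c^\top y\ge c^\top x .
\end{equation}
Start with $(y,E)=(x,E_0)$, and repeat the following steps while $E\ne\{0\}$.

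\medskip\noindent\emph{Step 1: move inside the cell.}
Let $y'$ be a vertex of the polytope $\cell(y)\cap(y+E)$ that maximizes
$c^\top y'$. There is a row $a_i$ with $a_i|_E\ne0$ and $a_i^\top y'\in\Z$.
Otherwise $y'$ could be moved slightly in both directions along any vector of $E$
without leaving the polytope.

\medskip\noindent\emph{Step 2: fix that row.}
Let $E':=\ker(a_i|_E)$. Write $y'=z'+f$ with $z'\in\Z^n$ and $f\in E$, so that
$g:=a_i^\top f$ is an integer. By Lemma~\ref{lem:row} there is $t\in\Lambda_E$
with $a_i^\top t=1$. Therefore
\[
y'=(z'+gt)+(f-gt)\in\Z^n+E'.
\]

\noindent\emph{Step 3: restore stability.}
If $E'$ is stable, continue with $(y',E')$. Otherwise Lemma~\ref{lem:core} gives
a stable subspace $F$ of some codimension $j\ge1$ in $E'$, and by
Lemma~\ref{lem:row}
\[
\Delta(F)\le2^{-j}\Delta(E)\qquad\text{and}\qquad\lambda(E')\ge1/12 .
\]
Lemma~\ref{lem:repair}, applied to $F\subsetneq E'$, gives a point
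$y''\in(y'+E')\cap(\Z^n+F)$ with $c^\top y''\ge c^\top y'$ and
$\|y''-y'\|_A\le12\Flt(j)$. Continue with $(y'',F)$. We call this move a
\emph{correction of rank $j$}.

\medskip
Each iteration preserves \eqref{eq:inv} and lowers $\dim E$. So the process ends
with a pair $(z,\{0\})$, where $z\in\Z^n\cap(x+E_0)$ and $c^\top z\ge c^\top x$.

It remains to bound $\|x-z\|_A$. Let $j_1,\dots,j_s$ be the ranks of the
corrections. The positive integer $\Delta(E)$ never increases, and a correction
of rank $j$ divides it by at least $2^j$. Hence $s\le j_1+\dots+j_s\le\ell$.

The corrections divide the moves of Step~1 into at most $s+1$ runs of consecutive
moves. By \eqref{eq:cell}, a whole run stays in the cell of its first point, so
it displaces the point by less than $1$. With \eqref{eq:super} we obtain
\[
\|x-z\|_A<(s+1)+12\sum_{i=1}^s\Flt(j_i)\le1+\ell+12\,\varphi(\ell)\le\rho .
\]
This proves \eqref{eq:goal}. \qed

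\begin{remark}
The number of forms can be traded against the error. Given $\theta\ge2$, define
$E_0$ by cutting only along forms of norm less than $1/\theta$. Then
$k\le\log\Delta/\log\theta$ by Lemma~\ref{lem:drop}, and
$\lambda(E_0)\ge1/\theta$. If $E_0$ is not stable, begin with a correction, which
costs at most $\theta\Flt(j)$. The count above then proves
Theorem~\ref{thm:main} with $\rho$ replaced by $1+(\theta+11)\varphi(\ell)$.

For $\theta\ge\varphi(\ell)$ this number of forms has the optimal order. Indeed,
let $A=2rI_n$ for an integer $r\ge1$. If $k<n$, then $\ker W$ contains a point $x$
with $\|x\|_\infty=1/2$, and $\|x-z\|_A\ge r$ for all $z\in\Z^n$. So an error
below $r$ requires $k=n=\log\Delta/\log(2r)$.\hfill$\diamond$
\end{remark}

\section{Proof of Theorem \ref{thm:flat}.}\label{sec:flat}

Let $W$ be as in Theorem~\ref{thm:main}, and suppose that
$\cK:=\cP(A,b-\rho\one)$ is non-empty. If some $x\in\cK$ had $Wx\in\Z^k$, then
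there would be $z\in\Z^n$ with $Az\le Ax+\rho\one\le b$, but $\cP$ is
lattice-free. Thus $k\ge1$, and $W\cK$ is a lattice-free polyhedron in $\R^k$ with
a rational constraint matrix. So there is $\alpha\in\Z^k\setminus\{0\}$ with
$w^\alpha(W\cK)\le\Flt(k)\le\varphi(\ell)$. The vector $W^\top\alpha$ is integral
and non-zero, and $w^{W^\top\alpha}(\cK)=w^\alpha(W\cK)$. This proves the first
part.

For the second part, put $\omega:=w(\cP)$. The inclusion
$p-\cP\subseteq s(\cP-p)$ gives
\[
\omega\le w^{a_i}(\cP)\le(s+1)(b_i-a_i^\top p)\qquad\text{for all }i\in[m].
\]
We may assume that $\tau:=(s+1)\rho/\omega$ is defined and less than $1$. At every
point of $\tau p+(1-\tau)\cP$, each constraint has slack at least
$\tau\omega/(s+1)=\rho$. This set is therefore contained in $\cK$. Its lattice
width is $(1-\tau)\omega=\omega-(s+1)\rho$, which is at most $\varphi(\ell)$ by
the first part. For a centrally symmetric polytope, take its center as $p$ and
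$s=1$. \qed

\begin{remark}\label{rem:cross}
The cross-polytope $\{x\in\R^n:\sum_i|2x_i-1|\le n-1\}$ is lattice-free and has
lattice width $n-1$. It is described by the rows in $\{\pm2\}^n$ with an integral
right hand side, and Hadamard's inequality gives $\Delta\le(2\sqrt n)^n$. Its
width is therefore $\Omega(\log\Delta/\log\log\Delta)$.\hfill$\diamond$
\end{remark}

\section{Proof of Theorem \ref{thm:opt}.}\label{sec:opt}

Both parts use the mixed-integer relaxation
\begin{equation}\label{eq:mip}
\max\{c^\top x:\ Ax\le b,\ Wx\in\Z^k\},
\end{equation}
with $W$ as in Section~\ref{sec:main}. Every feasible point of $\IP(A,b,c)$ is
feasible for \eqref{eq:mip}. If \eqref{eq:mip} is feasible, then it has an optimal
solution $x$, because the data are rational and $\LP(A,b,c)$ is bounded. For such
an $x$, every $z$ as in \eqref{eq:goal} satisfies \eqref{eq:good}.

\begin{proof}[Proof of Part 1]
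Compute $W$ and solve \eqref{eq:mip}. If it is infeasible, then so is
$\IP(A,b,c)$. Otherwise, run the process of Section~\ref{sec:main} from an optimal
solution. There are at most $n$ iterations, and Step~1 is a linear program.

For a correction of rank $j$, compute a point $z'\in\Z^n\cap(y'+E')$ and a basis
$T$ of $\Lambda_{E'}$ whose columns after the first $j$ span $F$. Then solve
\[
\min\big\{\|z'+Tu-y'\|_A:\ c^\top(z'+Tu)\ge c^\top y',\
u\in\Z^j\times\R^{\dim F}\big\}
\]
and put $y'':=z'+Tu$. This point is at least as close to $y'$ as the one given by
Lemma~\ref{lem:repair}. There are at most $\ell$ corrections, each of rank at most
$\ell$. Appendix~\ref{app} shows that all numbers have size $L^{O(1)}$, and that
in time $\Delta\cdot L^{O(1)}$ one can find a short form or certify stability.
This is needed $O(n)$ times.
\end{proof}

For Part 2 we follow the mixed-integer proximity argument of Paat, Weismantel, and
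Weltge, which rests on the following lemma.

\begin{lemma}[\cite{PWW}]\label{lem:PWW}
Let $k\ge1$, $u^1,\dots,u^q\in\Z^k$, and $\mu_1,\dots,\mu_q\ge0$ with
$\sum_i\mu_i\ge k$. Then there are $\nu_i\in[0,\mu_i]$, not all zero, with
$\sum_i\nu_iu^i\in\Z^k$.
\end{lemma}

\begin{proof}[Proof of Part 2]
Among the optimal solutions of \eqref{eq:mip}, choose $x$ to minimize
$\|A(x^*-x)\|_1$. By \eqref{eq:goal} it suffices to show
$\|x^*-x\|_A\le k\Delta$. If $k=0$, then $x=x^*$. Let $k\ge1$.

Consider the cone of all $v$ such that each $a_i^\top v$ is zero or has the sign
of $a_i^\top(x^*-x)$. It is pointed, and by Cramer's rule it is generated by
integral vectors $v^1,\dots,v^q$ with $\|v^i\|_A\le\Delta$. Write
$x^*-x=\sum_i\mu_iv^i$ with $\mu\ge0$.

Suppose $\sum_i\mu_i\ge k$. Lemma~\ref{lem:PWW} with $u^i=Wv^i$ gives a non-zero
vector $v=\sum_i\nu_iv^i$ with $0\le\nu\le\mu$ and $Wv\in\Z^k$. At both $x+v$ and
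$x^*-v$, every row takes a value between its values at $x$ and $x^*$. So both
points lie in $\cP(A,b)$, and the optimality of $x^*$ gives $c^\top v\ge0$. Then
$x+v$ is optimal for \eqref{eq:mip} and $\|A(x^*-x-v)\|_1<\|A(x^*-x)\|_1$, a
contradiction. Hence $\sum_i\mu_i<k$ and $\|x^*-x\|_A\le k\Delta$.
\end{proof}

\section{The Case of Few Constraints.}\label{sec:few}

Here we prove Theorem~\ref{thm:few}. We apply Theorem~\ref{thm:Khi} to a growing
sequence of low-dimensional subsets of the polyhedron. Each flat direction is an
element of a group of order $\Delta$. If the polyhedron is wide, then all subset
sums of these elements are distinct, which bounds their number. This use of
dissociated sets is familiar from additive combinatorics; see, e.g., \cite{Cha}.

\begin{proof}[Proof of Theorem \ref{thm:few}]
We have $d\ge1$, since a translated full-dimensional cone contains integer points.
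Put
\[
\Phi:=\varphi\big((d+1)(\ell+1)\big),\qquad R:=2(\ell+1)\Phi,
\]
and suppose for a contradiction that $w(\cP(A,b))>2dR$.

Choose $n$ rows $A_B$ with $|\det A_B|=\Delta$, and use the coordinates
$y=b_B-A_Bx$. The polyhedron becomes
\[
\cQ=\{y\in\R^n:y\ge0,\ Hy\le h\},
\]
where $H$ has $d$ rows. By Cramer's rule, the entries of $H$ lie in $[-1,1]$. The
integer points become the points of $b_B+\Gamma$, where $\Gamma:=A_B\Z^n$. The
integer directions become the vectors of the dual lattice
$\Gamma^*=A_B^{-\top}\Z^n$, which contains $\Z^n$ with index $\Delta$.

We claim that $\cQ':=\{y\ge0:Hy\le h-R\one\}$ has the following properties:
\begin{enumerate}
\item[(a)] $\cQ'+R\cdot\conv\{0,e_1,\dots,e_n\}\subseteq\cQ$;
\item[(b)] $\cQ'$ is non-empty, and $w^\xi(\cQ')>R$ for all
$\xi\in\Gamma^*\setminus\{0\}$.
\end{enumerate}
Property (a) follows from the bound on the entries of $H$. For (b), note that
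$\cP(A,b)$ has width greater than $2dR$ in the direction of each row. So each row
of $H$ has slack at least $2dR$ at some point of $\cQ$. At the average $\bar y$ of
these $d$ points, all rows of $H$ have slack at least $2R$. Thus
$\frac12(\cQ+\bar y)\subseteq\cQ'$, which gives (b).

Call a point of $\cQ'$ \emph{sparse} if it is a vertex or lies on a bounded or
unbounded edge. At least $n-1$ constraints are tight at a sparse point, so it has
at most $d+1$ non-zero coordinates. Since $\cQ'$ is pointed, a linear function has
the same supremum and infimum on the sparse points as on $\cQ'$.

We construct sparse points $y^0,\dots,y^{\ell+1}$ and vectors
$\xi^0,\dots,\xi^\ell\in\Gamma^*$. Write $S_j\subseteq[n]$ for the union of the
supports of $y^0,\dots,y^j$. Let $y^0$ be any vertex of $\cQ'$. Suppose that
$j\le\ell$ and that $y^0,\dots,y^j$ have been chosen. Then
$|S_j|\le(d+1)(\ell+1)$, and
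\[
\cK_j:=\conv\{y^0,\dots,y^j\}+R\cdot\conv\big(\{0\}\cup\{e_i:i\in S_j\}\big)
\]
is full-dimensional in the coordinate subspace $\R^{S_j}$. By (a), it contains no
point of $b_B+\Gamma$. We claim that there is $\xi^j\in\Gamma^*\setminus\Z^n$ with
$w^{\xi^j}(\cK_j)\le\Phi$.

If $\R^{S_j}$ does not meet $b_B+\Gamma$, then the integer Farkas lemma
\cite[Corollary 4.1a]{Sch} gives $\xi^j\in\Gamma^*$ orthogonal to $\R^{S_j}$ with
$b_B^\top\xi^j\notin\Z$. The width of $\cK_j$ in this direction is zero, and
$\xi^j\notin\Z^n$ because $b_B$ is integral.

Otherwise $S_j\ne\emptyset$, and $\R^{S_j}\cap(b_B+\Gamma)$ is a translate of the
lattice $\Gamma\cap\R^{S_j}$, which has full rank in $\R^{S_j}$.
Theorem~\ref{thm:Khi} gives a non-zero integral form on this lattice whose width
on $\cK_j$ is at most $\Phi$. Extend it to a vector $\xi^j\in\Gamma^*$. The
coordinates of $\xi^j$ in $S_j$ are not all zero, and they are at most $\Phi/R<1$
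in absolute value. So again $\xi^j\notin\Z^n$, and the claim is proved.

Subtracting an integer vector supported outside $S_j$ preserves the claim. We may
therefore assume that
\begin{equation}\label{eq:small}
\|\xi^j\|_\infty\le\tfrac12,\qquad
|\xi^j_i|\le\frac{\Phi}{R}\ \ (i\in S_j),\qquad
|(y^i-y^0)^\top\xi^j|\le\Phi\ \ (i\le j).
\end{equation}
As $\xi^j\ne0$, property (b) lets us choose a sparse point $y^{j+1}$ with
\begin{equation}\label{eq:large}
|(y^{j+1}-y^0)^\top\xi^j|>R/2=(\ell+1)\Phi .
\end{equation}
This completes the construction.

Since $2^{\ell+1}>|\Gamma^*/\Z^n|$, two different subsets of
$\xi^0,\dots,\xi^\ell$ have the same sum modulo $\Z^n$. Hence there are an index
$p$ and coefficients $\varepsilon_j\in\{0,\pm1\}$ with
\[
\eta:=\xi^p+\sum_{j>p}\varepsilon_j\xi^j\in\Z^n .
\]
For $i\in S_{p+1}$, \eqref{eq:small} gives $|\eta_i|\le\frac12+\ell\Phi/R<1$, so
$\eta_i=0$. Thus $(y^{p+1}-y^0)^\top\eta=0$. On the other hand, \eqref{eq:small}
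and \eqref{eq:large} give $|(y^{p+1}-y^0)^\top\eta|>(\ell+1)\Phi-\ell\Phi>0$. This
contradiction shows that $w(\cP(A,b))\le2dR$, as claimed.

For a simplex, choose $|\det A_B|=\delta$ instead, and replace $\ell$ by
$\lfloor\log_2\delta\rfloor$. Then $\cQ=\conv\{0,\omega_1e_1,\dots,\omega_ne_n\}$,
where $\omega_i=w^{e_i}(\cQ)>2R$. So $\cQ':=\frac12\cQ$ satisfies (a) and (b), and
the rest of the proof is unchanged.
\end{proof}

\begin{remark}
The simplex given by $2x_i\ge1$ for $i\in[n]$ and $2\sum_ix_i\le2n-1$ is
lattice-free. It has $\delta=\Delta=2^n$ and lattice width $(n-1)/2$. So the
largest width of a lattice-free simplex has order between $\log\delta$ and
$\log^2\delta$.\hfill$\diamond$
\end{remark}

\section{A Wide Lattice-Free Pyramid.}\label{sec:lower}

The construction uses a grid on the M\"obius band. Its one-sided cycles meet
pairwise, yet many edges must be deleted to destroy them all. This is the defining
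feature of the Escher walls of Lov\'asz and Schrijver; see \cite{Ree}, and see
\cite{CFHW} for their connection with bimodular matrices. The first property keeps
the minors small, and the second keeps integer points far from the apex.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N:=2t+1$. The graph $(V,D)$ consists of the $N\times N$ grid on $V=[N]^2$
together with the $N$ \emph{twisted} edges $\{(i,1),(N+1-i,N)\}$, $i\in[N]$. It
has $|D|=2N^2-N$ edges and maximum degree four. Orient the grid edges arbitrarily,
and define $M\in\Z^{D\times V}$ and $h\in\Z^D$ by
\[
(Mx-h)_{uv}:=\begin{cases}x_u-x_v&\text{if $uv$ is a grid edge,}\\
x_u+x_v-1&\text{if $uv$ is twisted.}\end{cases}
\]
The matrix $M$ has full column rank, and $Mx=h$ holds only for $x=\frac12\one$.
Let $n:=|V|+|D|$, and let $\cP(A,b)$ be the set of $(x,y)\in\R^V\times\R^D$ with
\begin{equation}\label{eq:pyr}
y\ge0,\qquad y-(Mx-h)\ge0,\qquad\one^\top\big(2y-(Mx-h)\big)\le t .
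\end{equation}
The first $2|D|$ constraints define a pointed cone with apex $p:=(\frac12\one,0)$.
The last constraint bounds the sum of their slacks. So $\cP(A,b)$ is a bounded
pyramid, and $A$ and $b$ are integral.

\medskip\noindent\emph{The minors.}
Consider a non-singular $|V|\times|V|$ submatrix of $M$. Every component of the
corresponding spanning subgraph has as many edges as vertices, so it contains
exactly one cycle. Expanding along leaves reduces the determinant of a component
to that of its cycle. This is $0$ if the cycle has an even number of twisted
edges, and $\pm2$ otherwise.

The graph embeds in the M\"obius band obtained by gluing two opposite sides of a
square with a twist, and exactly the twisted edges cross the seam. A cycle with an
odd number of twisted edges is a one-sided closed curve, and any two such curves
in the M\"obius band meet. So there is only one component, and all
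$|V|\times|V|$ minors of $M$ lie in $\{0,\pm2\}$.

Let $A'$ consist of the first $2|D|$ rows of $A$. A non-singular $n\times n$
submatrix of $A'$ contains at least one of the two rows belonging to each edge. It
therefore contains both rows for exactly $|V|$ edges. Subtracting the rows in each
such pair and expanding along the $y$-columns leaves, up to sign, a
$|V|\times|V|$ minor of $M$. Hence the $n\times n$ minors of $A'$ lie in
$\{0,\pm2\}$.

The last row of $A$ is minus the sum of the rows of $A'$. So an $n\times n$ minor
that uses it is a signed sum of $2|D|-(n-1)=N^2-N+1$ minors of $A'$. Altogether,
$\Delta\le2N^2\le18t^2$.

\medskip\noindent\emph{Lattice-freeness.}
Every solution of \eqref{eq:pyr} satisfies $2y-(Mx-h)\ge|Mx-h|$ entrywise, and
hence $\|Mx-h\|_1\le t$. For $i\in[N]$, let $C_i$ be the cycle that follows
straight grid segments
\[
(i,1)\to(i,i)\to(N+1-i,\,i)\to(N+1-i,\,N)
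\]
and returns to $(i,1)$ along a twisted edge. Every edge lies in at most two of
these cycles. If $Mx-h$ vanishes on $C_i$, then $x_{(i,1)}=1/2$. So for integral
$x$, each $C_i$ has an edge on which $Mx-h$ is a non-zero integer. It follows that
$\|Mx-h\|_1\ge N/2>t$. Thus $\cP(A,b)$ is lattice-free.

\medskip\noindent\emph{The width.}
Consider the $n$ linearly independent integer vectors
\[
\big(e_v,\max\{Me_v,0\}\big)\quad(v\in V),\qquad\qquad(0,e_f)\quad(f\in D),
\]
where the maximum is taken entrywise. Let $u$ be one of them and $\tau\ge0$. The
point $p+\tau u$ satisfies the first $2|D|$ constraints in \eqref{eq:pyr}. The
left hand side of the last constraint equals $\tau\deg(v)$ or $2\tau$, so it is at
most $4\tau$. Hence $\cP(A,b)$ contains $p$ and all the points $p+\frac t4u$. In
particular, it is full-dimensional. Every $\alpha\in\Z^n\setminus\{0\}$ satisfies
$|\alpha^\top u|\ge1$ for one of these vectors $u$, and so
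$w^\alpha(\cP(A,b))\ge t/4$.
\end{proof}

\appendix
\section{Finding short forms and bounding encoding lengths.}\label{app}

This appendix completes the proof of Theorem~\ref{thm:opt}. Lattice bases, their
extensions, integer points in rational affine subspaces, and coset representatives
are computed with the Hermite normal form \cite[Chapters 4 and 5]{Sch}. Note that
$\log\Delta\le L^{O(1)}$, and that every subspace $E$ met by the algorithm
satisfies $\Delta(E)\le\Delta$. Below, $r=\dim E\ge1$, the columns of $T$ are a
basis of $\Lambda_E$, and $M:=AT$.

\medskip\noindent\emph{Subspaces.}
Let $M_B$ be a non-singular $r\times r$ submatrix of $M$. The columns of
$MM_B^{-1}$ span $AE$. By Cramer's rule, their entries are quotients of integers of
absolute value at most $\Delta$. Multiplying by a fixed left inverse of $A$ gives
a basis of $E$ whose size is polynomial in $L$, however $E$ was reached. After each
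change of subspace we pass to such a basis and recompute $T$ from it.

\medskip\noindent\emph{Points.}
The starting point is an optimal solution of \eqref{eq:mip} of size $L^{O(1)}$. A
vertex $y'$ found in Step~1 has the form $z'+Tu$, where $z'\in\Z^n$ and $M_Bu$ is
integral for some non-singular $M_B$. So its coordinates have a common denominator
of at most $\Delta$. By the estimate in Section~\ref{sec:main}, it lies within
distance $\rho$ of the starting point in the norm $\|\cdot\|_A$. Hence its size is
bounded by a fixed polynomial in $L$. The program for a correction depends only on
$A$, $c$, $y'$, $E'$, and $F$. Its solution is either the final output or the
input to another Step~1. Thus sizes do not accumulate.

\medskip\noindent\emph{Short forms.}
Identify $\Lambda_E^*$ with the row vectors in $\Z^r$ by means of $T$. If a
non-zero row of $M$ has only even entries, then half of that row is a short form.
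It remains to search for forms of norm less than $1/2$.

Start from any non-singular $M_B$. While $MM_B^{-1}$ has an entry of absolute value
greater than one, make the corresponding row exchange. Each exchange increases the
integer $|\det M_B|\le\Delta$. So after at most $\Delta$ exchanges, all entries of
$MM_B^{-1}$ lie in $[-1,1]$. (Kuhlmann and Weismantel \cite{KW} use a similar
local search to find short vectors in the primal lattice.)

By \eqref{eq:dual}, every $\beta\in\Z^r$ with $\|\beta\|_E^*<1/2$ now satisfies
$\beta M_B^{-1}\in(-\frac12,\frac12)^r$. The lattice $\Z^rM_B^{-1}$ consists of
$|\det M_B|\le\Delta$ cosets of $\Z^r$, and each coset has at most one point in
this open cube. We list these points and compute the norm of each non-zero
candidate with the linear program \eqref{eq:dual}. This finds a short form or
certifies that $E$ is stable, in time $\Delta\cdot L^{O(1)}$.

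\end{document}
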